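# When the 1/5-Rule Undoes the Escape from a Cliff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comma selection lets an evolution strategy (ES) with a fixed step length get over a cliff of any height. We ask whether this remains true for the $(1,\lambda)$ ES with Gaussian mutations when the 1/5-rule doubles or halves the mutation strength every $L$ steps, according to the fraction of successful mutations. As $L\to\infty$, the answer changes at the sharp threshold $\lambda\approx L^2\log_2L$.

We prove this first for a linear function with a cliff. Above the threshold, with positive probability, the ES crosses the cliff infinitely often and nevertheless converges to a local optimum.

We then treat the spherically symmetric function CLIFF in $\mathbb R^n$, for $L=n$ and large $n$. If $25\le\lambda\le(1-\varepsilon)n^2\log_2n$, the ES converges to the global optimum almost surely, from every initial state. If $\lambda\ge(1+\varepsilon)n^2\log_2n$, it is trapped with positive probability. This probability is $1-e^{-\Omega(\sqrt n)}$ for polynomial $\lambda$, a cliff of height at least $n^{-1/2}$, and the initialization of Jägersküpper and Storch. For $L=1$, every $\lambda\ge25$ is trapped with positive probability in every dimension.

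## 1 Introduction

Jägersküpper and Storch (2006) proved that a $(1,2)$ ES with mutations of fixed length quickly leaves a linear cliff behind for good, whatever its height. They outlined an extension to the function CLIFF of Jägersküpper and Witt (2005), for a large constant $\lambda$. In closing, they remarked that the 1/5-rule does no harm there, because the cliff is overcome in less than one observation phase.

What happens when the rule does have time to react? While the ES waits in front of the cliff, few mutations succeed and the mutation strength $\sigma$ shrinks. For an elitist ES this is known to cause premature convergence (Rudolph, 2001; Glasmachers, 2020). A comma ES looks immune: it crosses the cliff however small $\sigma$ is, and $\sigma$ then grows again. But a growing $\sigma$ keeps the cliff within reach of a single mutation, so the ES may drop back. The question is whether an excursion behind the cliff restores more of $\sigma$ than the wait in front has cost. We determine when it does, including the leading constant of the threshold (Theorems 8 and 11).

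The closest results for comma selection concern other obstacles. Arnold (2011) and Chotard et al. (2015) study a linear constraint, which the ES never crosses. The latter prove that $\sigma$ changes geometrically under path-length control without cumulation, and they estimate the rate by simulation. Gissler (2026) proves local convergence to smooth nondegenerate minima. On bit strings, adapting $\lambda$ helps on a cliff (Hevia Fajardo and Sudholt, 2021) and hurts on scattered local optima (Lengler and Sturm, 2024). We know of no earlier work that locates a transition between almost sure global convergence and permanent trapping for an adaptive comma ES.

Several tools are borrowed. The normalized distance from the obstacle is used by Arnold and by Chotard et al. Potentials that combine scale and normalized state appear in Akimoto et al. (2018). Gissler also uses small powers of $\sigma$ and a coupling with a scale-invariant limit process.

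## 2 The linear cliff

In each step, the $(1,\lambda)$ ES creates $\lambda$ offspring $\mathbf c+\sigma\mathbf m$ of its search point $\mathbf c$, with independent standard normal vectors $\mathbf m\in\mathbb R^n$. It moves to the offspring with the smallest function value. An offspring is *successful* if it is at least as good as its parent. The steps are grouped into *phases* of $L$ steps. After a phase, $\sigma$ is doubled if at least $\lambda L/5$ of the phase's offspring were successful, and halved otherwise. We write $(\mathbf c_t,\sigma_t)$ for the state after $t$ steps and put
$$S:=\sum_{t\ge0}\sigma_t .$$

The function of Jägersküpper and Storch is
$$\mathrm{LINCLIFF}(\mathbf c)=\sqrt n\,F_\Delta(x),\qquad x:=-\frac{c_1+\dots+c_n}{\sqrt n},\qquad F_\Delta(x):=-x+\Delta\cdot\mathbb 1_{\{x>0\}} .$$
The *cliff* $\{x=0\}$ is the set of local optima. A point is *in front* if $x\le0$ and *behind* otherwise. A move from the front to behind is a *crossing*, and the reverse is a *drop-back*. We call a run **trapped** if $S<\infty$, it crosses infinitely often, and $\mathbf c_t$ converges to a point of the cliff.

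We also allow $\Delta=\infty$. Then every point in front beats every point behind, and on each side a larger $x$ is better. Probabilities for this ranking are denoted by $\mathsf P_\infty$. It agrees with the ranking by $F_\Delta$ on any set of points whose $x$-values differ by less than $\Delta$.

Let $z:=x/\sigma$. In units of $\sigma$, the offspring lie at $z+N_1,\dots,z+N_\lambda$, where the *gains* $N_i$ are independent and standard normal. Let $M$ be the largest gain of a step, and let $Y$ be the sum of the absolute values of all gains of a phase. With $\Phi$ and $\varphi$ denoting the normal distribution function and density, the following facts are immediate.

- **(F1)** The selected offspring has an $x$-value at least that of every offspring in front. If all offspring are behind, the selected one has gain $M$.
- **(F2)** If $z>0$, every nonnegative gain is a success. If $z\le0$, every gain in $[0,-z]$ is a success, and for $\Delta=\infty$ no other gain is.
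- **(F3)** For $\Delta=\infty$, a step from $z\le0$ is a crossing with probability $\Phi(z)^\lambda\le2^{-\lambda}$. A step from $z>0$ is a drop-back as soon as one offspring is in front.

Call a phase *rich* if at least $\lambda L/5$ of its gains lie in $[0,2]$. By (F2), a rich phase doubles $\sigma$ unless one of its steps starts with $z\in[-2,0]$. Since $\Phi(2)-1/2>0.477$, the inequality of Hoeffding (1963) gives
$$\mathsf P\{\text{a phase is not rich}\}\le e^{-0.15\lambda L}.\tag{1}$$

We use the bounds $e^{-t^2/2}/(3t)\le\Phi(-t)\le e^{-t^2/2}$ for $t\ge3$. We also use the maximal inequality: a nonnegative supermartingale ever reaches $b$ times its initial value with probability at most $1/b$. Finally, on $\{S<\infty\}$ the total length of all mutations is almost surely (a.s.) finite, so that $\mathbf c_t$ converges. To see this, stop before $\sum\sigma_t$ exceeds a given bound and take expectations.

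**Proposition 1.** *Let $\Delta=\infty$ and $\lambda L\ge25$. Almost surely, $S<\infty$ implies that the run is trapped.*

*Proof.* If only finitely many steps start in $[-2,0]$, then eventually every rich phase doubles $\sigma$. By (1) and the law of large numbers, $\sigma_t\to\infty$. So on $\{S<\infty\}$ infinitely many steps start in $[-2,0]$. Each of them is a crossing with probability at least $\Phi(-2)^\lambda$, and the conditional Borel–Cantelli lemma yields infinitely many crossings. Hence the limit of $\mathbf c_t$ lies on the cliff. ∎

Here is the idea behind the threshold. The wait in front lasts about $2^\lambda$ steps. Behind the cliff, a gain of $u$ per step and a doubling per phase keep $z$ near $uL$ at the start of each phase, so a drop-back has probability about $e^{-(uL)^2/2}$. For $\lambda\approx L^2$ the typical gain is $2\sqrt{\ln L}$. It is much cheaper, however, to slow down to $u\approx\sqrt{2\ln L}$ for a few phases first. An excursion therefore lasts about $e^{L^2\ln L}$ steps, which equals $2^\lambda$ at $\lambda=L^2\log_2L$.

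From now on, $\varepsilon\in(0,1)$ is fixed.

**Large populations.** In Lemmas 2 and 3 we assume that $\Delta=\infty$, that $\lambda\ge(1+\varepsilon)L^2\log_2L$, and that $\lambda$ is large enough. Asymptotics refer to $\lambda\to\infty$ and are uniform in $L$. We have
$$L\le\sqrt\lambda\qquad\text{and}\qquad L^2\log_2\lambda\le\frac{2+o(1)}{1+\varepsilon}\,\lambda .\tag{2}$$
The second bound is trivial for $L\le\sqrt\lambda/\log_2\lambda$, and otherwise $\log_2\lambda\le(2+o(1))\log_2L$. Put $\ell:=\lceil\log_2(10\lambda)\rceil$.

**Lemma 2.** *If a phase starts with $0<z\le10\lambda$, then a drop-back occurs within $\ell+1$ phases with probability at least $q:=2^{-(1-\varepsilon/3)\lambda}$.*

*Proof.* Let $u:=\sqrt{(1+\varepsilon/4)\ln\lambda}$. Call a step *slow* if all its gains are at most $u$ and at least $\lambda/5$ of them are positive. This has probability at least $\Phi(u)^\lambda/2\ge\exp(-2\lambda^{1/2-\varepsilon/8}-1)$. By (2), the next $\ell L$ steps are all slow with probability $e^{-o(\lambda)}$.

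Suppose that they are, and that none of them is a drop-back. Then each of the $\ell$ phases doubles $\sigma$ and takes $z$ to at most $(z+uL)/2$. Afterwards $z\le uL+1$. The next step is then a drop-back with probability at least $\Phi(-uL-1)$. By (2),
$$-\log_2\Phi(-uL-1)\le\Big(\frac{1+\varepsilon/4}{1+\varepsilon}+o(1)\Big)\lambda\le\Big(1-\frac{3\varepsilon}8+o(1)\Big)\lambda .\qquad∎$$

Drop-backs are thus exponentially more likely than crossings. The next lemma turns this into a collapse of $\sigma$. We say that a state is *on the edge* if $z\in[-1/8,0]$.

**Lemma 3.** *From every initial state, $S<\infty$ a.s. If the run starts on the edge, then $\mathsf P_\infty\{S>b\lambda^2\sigma_0\}\le1/b+e^{-\Omega(\lambda)}$ for all $b\ge1$.*

*Proof.* Let $\Psi:=\sigma$ on the edge and $\Psi:=4\sigma\max\{1,z^2\}$ elsewhere. Primes denote values after a phase, including the adaptation. As $|z'|\le2(|z|+Y)$, we always have
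$$\Psi'\le U\Psi,\qquad U:=32(1+Y)^2,\qquad \mathsf E[U^2]=\lambda^{O(1)} .$$

*Regular phases.* Call a phase *regular* if in each of its steps

- every subinterval of $[-1,2]$ of length $1/16$ contains a gain,
- at least $\lambda/5$ gains lie in $[0,2]$, and fewer than $\lambda/5$ lie in $[0,1/8]$, and
- all gains have absolute value at most $\sqrt\lambda$.

A phase is irregular with probability $e^{-\Omega(\lambda)}$. In a regular phase, a step from $[-2,0]$ ends in $[-1/16,0]$, and a step from $z<-2$ ends in $[z,0]$. For a regular phase that starts in front there are three cases.

1. It starts on the edge. Then it halves $\sigma$ and ends on the edge.
2. It starts off the edge, and some step starts in $[-2,0]$. Then it ends on the edge, so $\Psi'\le2\sigma$.
3. All steps start below $-2$. Then $\sigma'=2\sigma$ and $|z'|\le|z|/2$.

In each case $\Psi'\le\Psi/2$. A regular phase that starts with $z>10\lambda$ moves by at most $L\sqrt\lambda\le z/10$ and doubles $\sigma$. Then $1\le z'\le0.55z$ and $\Psi'\le2\Psi/3$.

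*A supermartingale.* Group the phases into *rounds*. A round that starts with $0<z\le10\lambda$ ends with the first phase containing a drop-back, or after $\ell+1$ phases if that is earlier. Every other round is a single phase. Put
$$\kappa:=2^{-(1-\varepsilon/4)\lambda},\qquad V:=\Psi^\kappa\cdot(1+\mathbb 1_{\{z>0\}}).$$
We claim that each round multiplies $V$ by a factor whose conditional expectation is at most $1-\kappa/5$.

Since $U^\kappa\le1+\kappa U$, the Cauchy–Schwarz inequality gives $\mathsf E[U^\kappa\mathbb 1_A]\le\mathsf P(A)+o(\kappa)$ whenever $\mathsf P(A)=e^{-\Omega(\lambda)}$. Consider a round that starts outside $(0,10\lambda]$, and let $A$ be the event that its phase is irregular. Then
$$\mathsf E[(\Psi'/\Psi)^\kappa]\le(2/3)^\kappa(1-\mathsf P(A))+\mathsf P(A)+o(\kappa)=1-(\ln1.5-o(1))\kappa .$$
The second factor of $V$ grows only if the phase starts in front and contains a crossing. By (F3), this adds at most $L2^{-\lambda}+o(\kappa)=o(\kappa)$ to the expectation.

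Now consider a round that starts in $(0,10\lambda]$. By Lemma 2 and (F3), it ends in front with probability at least $q(1-L2^{-\lambda})\ge q/2$. It multiplies $V$ by at most
$$(U_1\cdots U_{\ell+1})^\kappa-\tfrac12\,\mathbb 1_{\{\text{it ends in front}\}},$$
where the $U_i\ge1$ belong to the next $\ell+1$ phases and are independent. The expectation is at most $1+\kappa\lambda^{O(1)}-q/4\le1-\kappa/5$. This proves the claim.

Let $V_j$ and $\Psi_j$ be the values after $j$ rounds. The nonnegative supermartingale $V_j(1-\kappa/5)^{-j}$ is a.s. bounded. Hence $\Psi_je^{j/5}$ is a.s. bounded, and
$$S\le(\ell+1)L2^\ell\sum_j\Psi_j<\infty .\tag{3}$$

*Starting on the edge.* Let $J:=\lceil\lambda/\kappa\rceil$. We exclude three events.

First, a crossing within $J$ phases has probability at most $JL2^{-\lambda}=e^{-\Omega(\lambda)}$.

Second, a phase that starts in front satisfies $\mathsf E[\Psi']\le(1/2+o(1))\Psi\le0.6\Psi$. Apply the maximal inequality up to the first crossing. Except with a further probability $1/b$, we get $\Psi_j\le b\sigma_0\,0.6^j$ for all $j\le J$.

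Third, except with probability $e^{-\lambda/5}$, we have $V_j\le e^{\lambda/5}V_J(1-\kappa/5)^{j-J}$ for all $j\ge J$. As $V_J=\Psi_J^\kappa$, this gives $\Psi_j\le e^{J/5}\Psi_Je^{-(j-J)/5}$.

Because $0.6e^{2/5}<1$, outside the three events $\Psi_j\le b\sigma_0e^{-j/5}$ for all $j$. Then (2) and (3) give $S\le b\lambda^2\sigma_0$. ∎

If $\sigma$ is adapted after every step, a small population suffices. The proof is in the appendix.

**Proposition 4.** *Let $\Delta=\infty$, $L=1$ and $\lambda\ge25$. From every initial state, $S<\infty$ a.s. Moreover, $\mathsf P_\infty\{S>b\sigma_0\}\to0$ as $b\to\infty$, uniformly over initial states on the edge.*

The next lemma takes us back to cliffs of finite height.

**Lemma 5.** *Let $\Delta<\infty$.*

*(a) If $|x_0|\le\Delta/4$ and $\lambda L\ge25$, then for every $s>0$, with probability at least $\mathsf P_\infty\{S\le s\}-4\lambda s/\Delta$, the run is trapped and all its offspring satisfy $|x|<\Delta/2$.*

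*(b) Let $O\subset\mathbb R^n$ be open and nonempty, and let $k\ge1$. With positive probability, $\mathbf c\in O$ and $2^{-k}\sigma_0\le\sigma\le2^{2-k}\sigma_0$ after $k$ phases. This probability is bounded away from $0$ on compact sets of initial states.*

*Proof.* (a) Run the ES with $\Delta=\infty$ and stop it before the sum of the mutation strengths exceeds $s$. The expected value of $\sum_t\sigma_t\sum_i|N_{t,i}|$ over these steps is at most $\lambda s$. Except with probability $4\lambda s/\Delta$, all points sampled therefore satisfy $|x|<\Delta/2$. On these points the two rankings agree, so the runs for $\Delta$ and for $\infty$ coincide. Now apply Proposition 1.

(b) Choose balls $O_1,\dots,O_{kL}\subset O$ such that every point of $O_{t+1}$ is worse than every point of $O_t$. Require all offspring of step $t$ to lie in $O_t$. Then no step after the first has a success, which gives the bounds on $\sigma$. The Gaussian densities involved are bounded below on compact sets. ∎

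**Small populations.** In Lemmas 6 and 7 we assume that $2\le\lambda\le(1-\varepsilon)L^2\log_2L$ and that $L$ is large enough. The height $\Delta$ is arbitrary. Asymptotics now refer to $L\to\infty$ and are uniform in $\lambda$ and $\Delta$.

For consecutive steps within one phase, with gains $N_{j,i}$ and largest gains $M_j$, define the *dip*
$$D:=\max_{j,i}\,-(M_1+\dots+M_{j-1}+N_{j,i}).$$
If these steps start at $z>\max\{D,0\}$, then by (F1) all their offspring are behind, and step $j$ adds $M_j$ to $z$. We have $\mathsf E[e^{-M}]\le\mathsf E[e^{-\max\{N_1,N_2\}}]=2\sqrt e\,\Phi(-1/\sqrt2)<0.8$. Markov's inequality and a union bound give
$$\mathsf P\{M_1+\dots+M_L\le t\}\le e^t\,0.8^L,\qquad \mathsf P\{D\ge t\}\le9\lambda e^{-t}.\tag{4}$$

**Lemma 6.** *There is an $h\in[L/10,L^2]$ such that, with probability at least $1-2^{-\lambda}e^{-L/40}$, a phase is rich and satisfies $M_1+\dots+M_L\ge h+1$ and $D<h$.*

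*Proof.* By (1), a phase fails to be rich with probability at most $2^{-\lambda}e^{-L/10}$.

If $\lambda\le L/20$, take $h:=L/10$. By (4), the other two conditions fail with probability at most $e^{-0.09L}\le2^{-\lambda}e^{-L/20}$.

If $\lambda>L/20$, put
$$\delta:=\varepsilon/5,\qquad u:=\sqrt{2(1-\delta)\ln L},\qquad h:=(1-\delta)uL-2L-1 .$$
Then $\Phi(-u)\ge L^{-1+\delta/2}$, so $\mathsf P\{M<u\}\le\exp(-\lambda L^{-1+\delta/2})$. More than $\delta L$ steps have $M<u$ with probability at most $2^L\exp(-\delta\lambda L^{\delta/2})\le4^{-\lambda}$. Some step has $M<-2$ with probability at most $L\Phi(-2)^\lambda\le4^{-\lambda}$. Note that $4^{-\lambda}\le2^{-\lambda}e^{-L/30}$.

Outside these two events, $\sum_jM_j\ge h+1$ and all partial sums are at least $-2L$. Then $D\ge h$ requires a gain of at most $-(h-2L)$. The probability of such a gain is at most
$$\lambda Le^{-(h-2L)^2/2}\le e^{-(1-4\delta)L^2\ln L}\le2^{-\lambda}e^{-\delta L^2\ln L},$$
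because $\lambda\ln2\le(1-5\delta)L^2\ln L$. ∎

Call a phase with these three properties *good*. A good phase that starts with $z\ge h$ doubles $\sigma$ and ends with $z'\ge h$. We show that $z\ge h$ is reached long before a bad phase is due.

**Lemma 7.** *Let a block consist of $B:=\lceil2^\lambda e^{L/80}\rceil$ phases. From every state, a block multiplies $\sigma$ by at least $2^{0.8B}$ with probability at least $0.9$.*

*Proof.* Let $y:=20\ln L$. Whenever a step starts with $z\ge-2$ and no trial is running, we start a *trial*. It has three stages, and in each stage we ask for an event.

1. If $z\ge-2/\lambda$, this stage is skipped. Otherwise it is one step, and we ask for $N_1\in[-z-1/\lambda,-z]$. This has probability at least $\varphi(2)/\lambda$. By (F1) it leads to $z\ge-2/\lambda$, even if $\sigma$ is then halved.
2. In the next step we ask for $N_1>y+1$ and for all other gains to exceed $2/\lambda$. Since $\Phi(-2/\lambda)^\lambda\ge2^{-\lambda}(1-1.6/\lambda)^\lambda\ge2^{-\lambda}/25$, this has probability at least $\Phi(-y-1)2^{-\lambda}/25$. All offspring are then behind, and the step ends with $z>y$.
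3. We ask that the rest of the current phase and each of the next $L$ phases have a dip below $y/4$, and that these $L$ phases are good. By (4), Lemma 6 and $\lambda\le L^3$, this has probability at least $1/2$.

If all events occur, the first full phase of stage 3 starts with $z\ge3y/8$. Each of the $L$ phases takes $z$ to at least $(z+h+1)/2\ge3y/8$. The trial thus ends with $z\ge(1-2^{-L})(h+1)\ge h$. So a trial touches at most $L+2$ phases and, given the past, succeeds in this way with probability at least $p:=2^{-\lambda}e^{-O(\ln^2L)}$.

The probability that $\lceil3/p\rceil$ trials fail before any succeeds is at most $e^{-3}$. All phases of the block are good with probability $1-o(1)$. When all are good, no halving occurs after a successful trial. Before that, a phase touched by no trial has $z<-2$ throughout and doubles $\sigma$. With probability at least $0.9$ there are therefore at most $(L+2)\lceil3/p\rceil\le B/10$ halvings. ∎

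**Theorem 8.** *For every $\varepsilon\in(0,1)$ there is a $K$ such that the following holds on LINCLIFF, in every dimension and from every initial state.*

*(a) Let $L\ge K$ and $2\le\lambda\le(1-\varepsilon)L^2\log_2L$. Then for every $\Delta\in(0,\infty)$, a.s. $\sigma_t\to\infty$ and $\liminf_t\mathrm{LINCLIFF}(\mathbf c_t)=-\infty$.*

*(b) Let $\lambda\ge\max\{K,(1+\varepsilon)L^2\log_2L\}$, or let $L=1$ and $\lambda\ge25$. Then for every $\Delta\in(0,\infty)$ the run is trapped with positive probability. This probability tends to $1$ as $\Delta\to\infty$.*

*Proof.* (a) Per block, $\log_2\sigma$ changes by at most $B$, and by Lemma 7 its conditional drift is at least $0.62B$. The law of large numbers for martingales gives $\sigma_t\to\infty$.

Let $Z_k:=\max\{-z,0\}$ at the start of phase $k$. If some step of this phase starts with $z\ge-2$, then $Z_{k+1}\le4+2Y$. Otherwise $Z_{k+1}\le(Z_k+Y)/2$ if the phase is rich, and $Z_{k+1}\le2(Z_k+Y)$ if it is not. Hence $\mathsf E[Z_{k+1}]\le0.6\,\mathsf E[Z_k]+4+2\lambda L$, and $\liminf Z_k<\infty$ a.s. by Fatou's lemma.

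The first step of phase $k$ ends with $x>\sigma$ with conditional probability at least $\Phi(-Z_k-1)^\lambda$. By the conditional Borel–Cantelli lemma, this happens infinitely often. So $\limsup x_t=\infty$.

(b) By Lemma 3 or Proposition 4, there is a $b$ such that $\mathsf P_\infty\{S\le b\sigma_0\}\ge1/2$ from every state on the edge. Lemma 5(b) with $O=\{-2^{-k-3}\sigma_0<x<0\}$ leads with positive probability to a state on the edge with $\sigma\le2^{2-k}\sigma_0$. For large $k$, Lemma 5(a) with $s=b\sigma$ shows that the run is then trapped with probability at least $1/4$.

Finally, the run with $\Delta=\infty$ is a.s. trapped and samples only a bounded set of points. It therefore coincides with the run for every sufficiently large finite $\Delta$. ∎

Thus the height of the cliff, which is irrelevant for a fixed step length, can decide the outcome under adaptation.

## 3 Extension to the spherical cliff

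For $\Delta\in(0,0.3]$, the function CLIFF equals $|\mathbf c|+\Delta$ if $|\mathbf c|<1-\Delta$, and $|\mathbf c|$ otherwise. Its global optimum is the origin. With
$$r:=|\mathbf c|,\qquad x:=1-\Delta-r,$$
we have $\mathrm{CLIFF}(\mathbf c)=1-\Delta+F_\Delta(x)$, so our terminology carries over. A point is better than the local optima if and only if $x>\Delta$. The only change is that the gain $g:=(r-|\mathbf c+\sigma\mathbf m|)/\sigma$ is no longer normal. The appendix bounds the difference.

**Proposition 9.** *The total variation distance between $g$ and a standard normal variable is at most $4n\sigma/r$.*

A step on CLIFF can therefore be coupled with a step on LINCLIFF so that the gains differ with probability at most $4\lambda n\sigma/r$. As $|x|<\Delta/2$ implies $r>1/2$, Lemma 5(a) holds on CLIFF with the bound
$$\mathsf P_\infty\{S\le s\}-4\lambda s/\Delta-8\lambda ns .\tag{5}$$
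Lemma 5(b) holds with the same proof.

To obtain global convergence, we must also control the ES on scales much larger or much smaller than the cliff. Let $H:=\max\{r,\,0.27\sigma n\}$.

**Lemma 10.** *Let $L=n$ be large enough and $25\le\lambda\le n^3$. There is an $R>1$, depending on $n$ and $\lambda$, such that every phase starting with $H\notin[1/R,R]$ satisfies $\mathsf E[H']\le H-\sigma n/200$.*

*Proof.* CLIFF and $|\cdot|$ rank two points differently only if both have norm in $[0.4,1]$. Let $Y'$ be the total length of the $\lambda n$ vectors $\mathbf m$ of the phase, and let $R\ge n^2$. We bound the probability that some offspring has norm in $[0.4,1]$.

- If $H<1/R$, this requires $Y'\ge0.27n(0.4R-1)$.
- If $H>R$ and $\sigma\le\sqrt R$, then $r>R$, and it requires $Y'\ge(R-1)/\sqrt R$.
- If $\sigma>\sqrt R$, each offspring hits the unit ball with probability at most $R^{-1/2}$.

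So we can fix $R$ such that the probability is at most $e^{-n}$.

For each offspring, let $N$ be the component of $\mathbf m$ pointing from its parent to the origin. These variables are independent and standard normal. Let $M_j$ be their maximum in step $j$. For $\lambda\ge25$ we have $\mathsf E[M_j]\ge1.96$ (Harter, 1961). With probability $1-e^{-\Omega(n)}$, all of the following hold.

1. No offspring has norm in $[0.4,1]$.
2. All mutations satisfy $\big||\mathbf m|^2-n\big|\le n/1000$.
3. $M_{i+1}+\dots+M_j\ge1.96(j-i)-n/1000$ for all $0\le i\le j\le n$.
4. Fewer than $\lambda n/5$ offspring have $N\ge0.9$.

Item 3 follows from Gaussian concentration, as each sum is a $\sqrt n$-Lipschitz function of the $N$'s. Item 4 follows from Hoeffding's inequality and $\Phi(-0.9)<0.185$.

Assume 1–4, and measure lengths in units of $\sigma$. Let $r_j$ be the radius after $j$ steps. We always have $r_j\le r_{j-1}+2\sqrt n$. Since $|\mathbf c+\mathbf m|\le r-N+|\mathbf m|^2/(2r)$, we also have $r_j\le r_{j-1}-M_j+1.93$ whenever $r_{j-1}\ge0.26n$. Summing from the last time, if any, at which the radius was below $0.26n$ gives
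$$r_j\le\max\{0.262n,\ r_0-0.03j+0.001n\}.$$

If $r_0>0.55n$, then $H'\le\max\{0.54n,\,r_0-0.029n\}\le H-0.01n$.

If $r_0\le0.55n$, then $r_j\le0.551n$ throughout. A success requires $N\ge|\mathbf m|^2/(2r_j)>0.9$, so $\sigma$ is halved. Hence $H'\le\max\{0.262n,\,r_0-0.029n\}\le H-0.008n$.

When one of 1–4 fails, we still have $H'\le H+Y'+n$. By the Cauchy–Schwarz inequality, this case adds only $o(1)$ to $\mathsf E[H'-H]$. ∎

**Theorem 11.** *Let the ES minimize CLIFF with $\Delta\in(0,0.3]$, and let $\varepsilon\in(0,1)$. In (a) and (b), let $L=n$ be large enough in terms of $\varepsilon$.*

*(a) If $25\le\lambda\le(1-\varepsilon)n^2\log_2n$, then from every initial state $\mathbf c_t$ converges a.s. to the global optimum.*

*(b) If $\lambda\ge(1+\varepsilon)n^2\log_2n$, then from every initial state the run is trapped with positive probability. Assume in addition that $\lambda=\mathrm{poly}(n)$, $\Delta\ge n^{-1/2}$, $|\mathbf c_0|\in[1.2,1.3]$ and $\sigma_0=\Theta(1/n)$. Then with probability $1-e^{-\Omega(\sqrt n)}$ the run is trapped and never samples a point better than the local optima.*

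*(c) If $L=1$ and $\lambda\ge25$, then in every dimension and from every initial state the run is trapped with positive probability.*

*Proof.* (a) Here constants may depend on $n$ and $\lambda$. We show that $S<\infty$ forces convergence to the origin, and then that $S<\infty$.

Consider a block that starts with $\sigma\le\eta r$, where $\eta>0$ is a small constant. Throughout the block, $\sigma_t\le2^B\eta r$. If $\eta$ is small enough, then with probability at least $0.9$ the radius stays above $r/2$ and the coupling of Proposition 9 does not fail. By Lemma 7, the block multiplies $\sigma$ by at least $2^{0.8B}$ with probability at least $0.8$. The strength $\sigma''$ after such a block thus satisfies
$$\mathsf E[\log_2(\sigma''/\sigma)]\ge0.44B,\qquad\mathsf E[\sigma'']\ge2\sigma .\tag{6}$$
If $S<\infty$ and $\mathbf c_t$ had a nonzero limit, all but finitely many blocks would start with $\sigma\le\eta r$. By (6) and the law of large numbers for martingales, $\sigma_t$ would tend to infinity. Hence
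$$\text{a.s., }S<\infty\text{ implies }\mathbf c_t\to\mathbf 0.\tag{7}$$

Call $\{1/R\le H\le R\}$ the *middle zone*, and observe the run at phase boundaries only. We claim that from the middle zone, $\{H\le1/(2R)\}$ is reached with probability bounded away from $0$.

Put $\sigma_-:=\min\{\eta,1/n\}/(2R)$. Run whole blocks until the first time $\tau$ at which $\sigma\ge\sigma_-$ or $r\le1/(2R)$. Up to and including $\tau$, we have $\sigma\le\sigma_+:=\max\{4R/n,\,2^B\sigma_-\}$. Every block before $\tau$ starts with $\sigma\le\eta r$, so $\mathsf E[\sigma''-\sigma]\ge\sigma$ by (6). By optional stopping, the initial strengths of these blocks have an expected sum of at most $\sigma_+$. Consequently $\tau<\infty$ a.s. by (7), and the expected distance travelled before $\tau$ is bounded by a constant.

So there is a constant $R'$ such that $r\le R'$ at time $\tau$ with probability at least $1/2$. If then $\sigma<\sigma_-$, we already have $H\le1/(2R)$. Otherwise the state lies in the compact set $\{r\le R',\ \sigma_-\le\sigma\le\sigma_+\}$. Lemma 5(b), with $O=\{r<1/(2R)\}$ and a large $k$, now proves the claim.

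From $H\le1/(2R)$, Lemma 10 and the maximal inequality show that $H$ stays below $1/R$ forever with probability at least $1/2$. At each visit to the middle zone, the conditional probability of only finitely many visits is therefore bounded away from $0$. By Lévy's zero–one law, there are a.s. only finitely many visits. From any given phase until the next visit, the sum of the strengths has finite conditional expectation, by Lemma 10. Hence $S<\infty$ a.s., and (7) completes the proof of (a).

(b), (c) Positive probability follows as in Theorem 8(b), using (5). It remains to prove the quantitative statement in (b). We show that the first $n$ phases are all halvings and end on the edge.

Consider a step with $\sigma\le\sigma_0$ and $r\in[0.7,1.3]$. With $N$ as in Lemma 10, expanding $|\mathbf c+\sigma\mathbf m|^2=(r-\sigma g)^2$ gives
$$g=N-\frac{\sigma(|\mathbf m|^2-g^2)}{2r}.$$
With probability $1-e^{-\Omega(\sqrt n)}$, all offspring have $|N|\le n^{1/4}$ and $\big||\mathbf m|^2-n\big|\le n^{3/4}$. Since $|g|\le|\mathbf m|$, we first get $g=N+O(1)$, and then
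$$g=N-\beta+O(n^{-1/4}),\qquad\beta:=\sigma n/(2r)=O(1).$$
In particular, the $x$-values of the parent and its offspring differ by $O(n^{-3/4})<\Delta$. They are thus ranked as for $\Delta=\infty$.

Let $a:=1+20/(\sigma_0n)=O(1)$. Except with a further probability $e^{-\Omega(\lambda)}$, every subinterval of $[-1,a]$ of length $1/16$ contains a gain, and fewer than $\lambda/10$ gains lie in $[0,1/8]$. Such a step increases $z$ by at least $a-1$ without crossing if $z<-a$, and it ends in $[-1/16,0]$ if $z\in[-a,0]$. In either case $r$ remains in $[0.7,1.3]$.

Suppose that the first $n^2$ steps all have these properties. As $|z_0|\le0.6/\sigma_0$, the edge is reached within $n/20$ steps and is not left again. The fraction of successes in each phase is then below $1/20+1/10$, so each phase halves $\sigma$. The assumptions on $\sigma$ and $r$ therefore persist, and a union bound applies. With probability $1-e^{-\Omega(\sqrt n)}$, the state after $n$ phases is on the edge with $\sigma=2^{-n}\sigma_0$, and no point with $x>\Delta$ has been sampled.

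From this state, apply (5) with $s=2^{n/2}\lambda^2\sigma$ and Lemma 3 with $b=2^{n/2}$. The remaining failure probability is $e^{-\Omega(n)}$. ∎

The initialization in (b) is that of Theorem 6 of Jägersküpper and Storch. There is no conflict with their closing remark, which concerns constant $\lambda$ and phases of length $\Theta(n)$. Parts (a) and (c) show that the length of the phases is essential. In high dimension, the $(1,25)$ ES converges to the optimum almost surely if it adapts every $n$ steps, but it can be trapped forever if it adapts after every step.

Our threshold concerns the eventual outcome, and we claim no runtime bound below it. Its form belongs to the rule considered here, which counts successful mutations and uses the factor $2$. We have not optimized the constant $25$.

## References

Akimoto, Y., Auger, A., Glasmachers, T. (2018): *Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule*. In Proc. GECCO, ACM Press.

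Arnold, D. V. (2011): *On the behaviour of the (1,λ)-ES for a simple constrained problem*. In Proc. FOGA XI, ACM Press.

Chotard, A., Auger, A., Hansen, N. (2015): *Markov chain analysis of cumulative step-size adaptation on a linear constrained problem*. Evolutionary Computation, 23(4). arXiv:1510.04409.

Chow, Y. S. (1960): *A martingale inequality and the law of large numbers*. Proceedings of the AMS, 11:107–111.

Gissler, A. (2026): *Linear convergence of evolution strategies to local minima by coupling with quadratic models*. arXiv:2611.32263.

Glasmachers, T. (2020): *Global convergence of the (1+1) evolution strategy to a critical point*. Evolutionary Computation, 28(1). arXiv:1706.02887.

Harter, H. L. (1961): *Expected values of normal order statistics*. Biometrika, 48:151–165.

Hevia Fajardo, M. A., Sudholt, D. (2021): *Self-adjusting offspring population sizes outperform fixed parameters on the Cliff function*. In Proc. FOGA XVI, ACM Press.

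Hoeffding, W. (1963): *Probability inequalities for sums of bounded random variables*. Journal of the American Statistical Association, 58:13–30.

Jägersküpper, J., Storch, T. (2006): *How comma selection helps with the escape from local optima*. In Proc. PPSN IX, LNCS 4193, 52–61, Springer.

Jägersküpper, J., Witt, C. (2005): *Rigorous runtime analysis of a (μ+1) ES for the sphere function*. In Proc. GECCO, 849–856, ACM Press.

Lengler, J., Sturm, K. (2024): *Self-adjusting evolutionary algorithms are slow on multimodal landscapes*. arXiv:2404.12047.

Rudolph, G. (2001): *Self-adaptive mutations may lead to premature convergence*. IEEE Transactions on Evolutionary Computation, 5(4):410–414.

## Appendix

**Proof of Proposition 4.** Let $A:=10e^{0.405\lambda}$ and
$$W:=\log_2\sigma+4|z|+A\cdot\mathbb 1_{\{z>0\}} .$$
We show that $W$ has drift at most $-0.04$ in every state. Let $Q:=\max_i|N_i|$. Since $\mathsf E[N_1^6]=15$, we have $\mathsf E[Q^2]\le(15\lambda)^{1/3}\le0.29\lambda$. Let $I$ be the indicator of a halving, so that
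$$|z'|\le(|z|+Q)(1+3I)/2 .\tag{8}$$

*1) Behind the cliff.* By Hoeffding's inequality, $\mathsf E[I]\le e^{-0.18\lambda}<0.0112$. By (8) and the Cauchy–Schwarz inequality, $\mathsf E|z'|\le0.517z+0.356\sqrt\lambda$. So the drift of $\log_2\sigma+4|z|$ is at most
$$1+1.43\sqrt\lambda-1.93z .$$
For $z\ge0.9\sqrt\lambda$ this is below $-1/2$, and the last term of $W$ cannot grow.

For $z<0.9\sqrt\lambda$, each offspring is in front with probability at least $\pi_0:=e^{-0.405\lambda}/(2.7\sqrt\lambda)$. A drop-back then has probability at least $\lambda\pi_0/2$. The last term of $W$ contributes at most $-A\lambda\pi_0/2\le-1.85\sqrt\lambda$, so the total drift is below $-1$.

*2) In front of the cliff.* Let $d:=-z$. A crossing requires all gains to be positive. Through the last two terms of $W$ it contributes at most $(A+8\,\mathsf E[Q])2^{-\lambda}\le0.01$.

Let $D_d$ be the distance from $d$ to the largest gain not exceeding $d$, with $D_d:=0$ if there is none. Without a crossing, $|z'|=D_d(1+3I)/2\le2D_d$.

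Let $d\le a$. For $0\le v\le d+a$ we have $\mathsf P\{D_d>v\}\le(1-v\varphi(a))^\lambda$. The event $D_d>d+a$ requires that no gain lies in $[-a,0]$. The conditional mean of the excess is then at most $\mathsf E[-N_1-a\mid N_1<-a]\le1$. Hence
$$\mathsf E[D_d]\le\frac1{(\lambda+1)\varphi(a)}+\Big(\frac32-\Phi(a)\Big)^\lambda .$$
This is at most $0.118$ for $a=0.6$ and at most $0.16$ for $a=1$.

- Let $d\le0.6$. By Markov's inequality, a doubling has probability at most $5(\Phi(d)-1/2)\le2d$. The drift is at most $(4d-1)+8\cdot0.118-4d+0.01<-0.04$.
- Let $0.6<d\le1$. The drift is at most $1+8\cdot0.16-2.4+0.01<-0.1$.
- Let $d>1$. A halving requires fewer than $\lambda/5$ gains in $[0,1]$, so $\mathsf E[I]\le1/3$ by Cantelli's inequality. As $D_d\le d-1+D_1$, without a crossing we have $|z'|\le(d-1)(1+3I)/2+2D_1$. The drift is at most $1+4(0.32-1)+0.01<-1$.

*3) Conclusion.* For $|z|>2$, (1) gives $\mathsf E[I]\le0.024$. With (8), this yields $\mathsf E[z'^2]\le0.68z^2+C$ in every state, where $C$ depends only on $\lambda$. So $\sup_t\mathsf E[z_t^2]\le z_0^2+4C$.

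The increments of the martingale part $X_t$ of $W_t$ therefore have variance at most some $v$, uniformly in $t$ and over bounded sets of $z_0$. The Hájek–Rényi inequality for martingales (Chow, 1960) gives
$$\mathsf P\{\exists t:\ |X_t|\ge a+0.02t\}\le\sum_{t\ge1}\frac v{(a+0.02t)^2},$$
which tends to $0$ as $a\to\infty$. Outside this event, $\log_2\sigma_t\le W_t\le W_0+a-0.02t$ for all $t$. Both claims follow. ∎

**Proof of Proposition 9.** By scaling, let $\sigma=1$. Let $N$ be the component of $\mathbf m$ towards the origin, and condition on the squared length $w$ of the orthogonal part. Then $g=r-\sqrt{(r-N)^2+w}$. We show that the conditional distance is at most $(2+4w)/r$. This suffices, because $\mathsf E[w]=n-1$.

We may assume $r>2$ and $w\le r/2$, since the bound is trivial otherwise. On $\{N<r\}$, the map $N\mapsto g$ has the inverse $\psi(g)=r-\sqrt{(r-g)^2-w}$. For $|g|\le r/2$ we have $\psi'(g)\ge1$ and $0\le\psi(g)-g\le2w/r\le1$. On this interval, the density of $g$ is therefore at least
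$$\varphi(\psi(g))\ge\varphi(g)\Big(1-\frac{2w}r(|g|+1)\Big).$$
The total variation distance is thus at most $\mathsf P\{|N|>r/2\}+4w/r\le(2+4w)/r$. ∎
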